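\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\Delta\mathbf{A}^{\mathrm{max}}}
\newcommand{\cT}{\mathcal{T}}

\title{Sequential Fair Resource Allocation with an\\ Optimal, Horizon-Free Gap to Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a supplier who divides a fixed budget among $N$ agents whose random demands are revealed over $T$ steps. Each agent's total should end close to what it receives in the allocation that maximizes Nash Social Welfare in hindsight. For demands that are i.i.d.\ over time with standard deviation $\sigma$, Hassanzadeh et al.\ bound the largest deviation by $O(N\sigma T^{3/2})$. We give a policy that knows only the mean demands and, for independent agents, has expected largest deviation $O(\min\{\sigma\sqrt{NT},N\sigma^2/\rho\})$, where $\rho$ is at least the smallest mean demand. The deviation is therefore bounded uniformly in the horizon and in the budget. We prove a lower bound that matches up to an absolute constant, and obtain the corresponding tight rate for dependent agents. For bounded demands with equal means and variances, the optimal rate is $\min\{\sqrt N,T^{1/4}\}$ up to powers of $\log N$, and the same policy attains it.
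\end{abstract}

\section{Introduction}

A warehouse that serves the same stores every day must answer each order before it sees the later ones. When stock is short, the stores will judge it by the totals they have received at the end of the season. If all orders were known in advance, the supplier could maximize Nash Social Welfare (NSW). This gives the water-filling allocation, which is Pareto-efficient, envy-free and proportional. We ask how closely a sequential policy can reproduce it.

Hassanzadeh et al.\ \cite{saffe} introduced this model with repeated demands and proposed the algorithm SAFFE-D. Their main theorem concerns demands with a common standard deviation $\sigma$. It states that, with probability $1-\xi$, the largest deviation from the hindsight totals is at most
\begin{equation}\label{eq:old}
N T^{3/2}\sigma/\sqrt{\xi}\ \text{ in the worst case},\qquad
2T^{3/2}\sigma/\sqrt{\xi}\ \text{ for balanced demands},
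\end{equation}
where balanced demands have equal means and variances. We know of no better bound for this model.

The hindsight totals themselves can fluctuate by order $\sqrt T$, which suggests $\sqrt T$ as the best possible rate. In fact the deviation need not grow with $T$ at all. With $s$ steps left, the final water level can be predicted to within order $\sqrt s$, while an agent near that level will still request order $s$ units. The supplier can hold this agent a little below the predicted level and make up the difference later.

\paragraph{Contributions}
We turn this observation into a policy, \emph{Capped Water-Filling} (CWF), and prove three results.
\begin{itemize}
\item For independent agents, the expected largest deviation of CWF is at most $\min\{22\sigma\sqrt{NT},\,72N\sigma^2/\rho\}$, where $\rho$ lies between the smallest and the largest mean demand. For arbitrarily dependent agents, $N^2$ replaces $N$. Only finite variances are needed, and the budget is arbitrary (Theorem~\ref{thm:upper}).
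\item Both rates are optimal up to absolute constants, even among policies that know the demand distribution. Balance alone does not remove the dependence on $N$, so the second bound in \eqref{eq:old} requires a further hypothesis (Theorem~\ref{thm:lower}).
\item For balanced and bounded demands, the optimal rate is $\min\{\sqrt N,T^{1/4}\}$ up to powers of $\log N$. With probability $1-\xi$, the deviation of CWF is then $O(\xi^{-2}\log^2N)$ (Theorem~\ref{thm:bal}).
\end{itemize}

\section{Problem Formulation}

There are $N\ge2$ agents, $T\ge2$ steps and a budget $B>0$. At step $t$ the supplier sees a demand vector $X^t\in\mathbb R_{\ge0}^N$. As in the analysis of \cite{saffe}, the vectors $X^1,\dots,X^T$ are i.i.d. Agent $i$'s demand has mean $m_i>0$ and variance $\sigma_i^2<\infty$. We put
\[
V=\sum_i\sigma_i^2\ \text{ if the agents are independent},\qquad
V=\Big(\sum_i\sigma_i\Big)^2\ \text{ otherwise}.
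\]
A \emph{policy}, possibly randomized, chooses allocations $A_i^t\in[0,X_i^t]$ from $X^1,\dots,X^t$, subject to $\sum_{i,t}A_i^t\le B$. Agent $i$'s utility is $\sum_t\min\{A_i^t,X_i^t\}$, so the constraint $A_i^t\le X_i^t$ only excludes units that have no value. Agents have equal weights, except in Appendix~\ref{app:weights}.

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, and $y(U)=\sum_{i\in U}y_i$ for $U\subseteq[N]$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Agent $i$'s cumulative allocation, total demand, and demand in the last $s$ steps are
\[
a_i^t=\sum_{\tau\le t}A_i^\tau,\qquad S_i=\sum_{t\le T}X_i^t,\qquad R_i^s=\sum_{t>T-s}X_i^t .
\]

\subsection{Measuring Fairness}
Let $H_i$ be agent $i$'s total in the hindsight allocation of Sec.~\ref{sec:offline}. We use the metric of \cite{sinclair20,saffe}:
\[
\Delta=\max_i|a_i^T-H_i|,\qquad \gap=\E\Delta .
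\]
Since the hindsight allocation is envy-free and efficient, no agent envies another by more than $2\Delta$, and at most $N\Delta$ usable units are left over.

\section{Offline (Hindsight) Setting}\label{sec:offline}

Given total demands $y\in\mathbb R^N_{\ge0}$, the Eisenberg--Gale program \cite{eg} maximizes $\sum_{i:y_i>0}\log h_i$ subject to $0\le h_i\le y_i$ and $\sum_ih_i\le B$. Its solution serves each agent up to a common water level. We need a level that stays finite when the budget exceeds the demand. For $x\in\mathbb R$, define
\begin{equation}\label{eq:G}
F_y(x)=\sum_i\min\{y_i,x\},\qquad
G_y(x)=F_y(x)+\big(x-\max_iy_i\big)^+=\min_{\emptyset\ne K\subseteq[N]}\big\{|K|x+y(K^c)\big\}.
\end{equation}
The minimum is attained by $K=\{i:y_i\ge x\}$ if this set is nonempty, and otherwise by the singleton of the first agent with the largest demand.

The function $G_y$ is continuous with slope at least $1$. Let $\mu(y)$ be the unique solution of $G_y(x)=B$, let $K(y)$ be the minimizer just described at $x=\mu(y)$, and let $k(y)=|K(y)|$. We always have $\mu(y)\ge B/N$. If $y([N])\le B$, then $\mu(y)\ge\max_iy_i$; otherwise $F_y(\mu(y))=B$. In both cases the hindsight allocation is
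\[
H_i=\min\{S_i,\mu\},\qquad\text{where }\mu:=\mu(S).
\]

The next lemma bounds the effect of a forecast error on the level. It keeps the cancellation among the agents' errors, which the sharp dependence on $N$ requires.

\begin{lemma}[Stability of the water level]\label{lem:stab}
Let $y,S\in\mathbb R_{\ge0}^N$, $z=S-y$ and $b\ge0$. Put
\[
U(y)=K(y)^c,\qquad U_b(y)=\{i:y_i\le\mu(y)+b\},\qquad Q_b(z)=\sum_i(|z_i|-b)^+.
\]
Then
\begin{align}
G_S(\mu(y)-b)&\le B+z(U(y))-k(y)\,b,\label{eq:staba}\\
\mu(S)&\le\mu(y)+b+\frac{Q_b(z)-z(U_b(y))}{k(S)}.\label{eq:stabb}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:staba}, take $K=K(y)$ in \eqref{eq:G} and use $k(y)\mu(y)+y(U(y))=B$.

For \eqref{eq:stabb}, let $x=\mu(y)+b$, $e=(\mu(y)-\max_jy_j)^+$ and
\[
v_i=\min\{y_i,\mu(y)\}+z_i\mathbf 1\{i\in U_b(y)\}-(|z_i|-b)^+.
\]
We have $S_i\ge v_i$ for every $i$. This is immediate for $i\in U_b(y)$, and otherwise $S_i>\mu(y)+b+z_i\ge v_i$. We also have $x\ge v_i+e$, because $\mu(y)\ge\min\{y_i,\mu(y)\}+e$ and $b\ge|z_i|-(|z_i|-b)^+$. Since $K(S)$ is nonempty,
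\[
k(S)x+S(K(S)^c)\ge e+\sum_iv_i=B+z(U_b(y))-Q_b(z).
\]
Subtracting $k(S)\mu(S)+S(K(S)^c)=B$ gives the claim.
\end{proof}

\section{Sequential Setting: Capped Water-Filling}\label{sec:alg}

Like SAFFE-D, our policy applies water-filling to a forecast. SAFFE-D then spreads an agent's share proportionally over its current and expected requests. CWF instead meets every request in full until the agent's total reaches a cap, which lies below the forecast level by a margin proportional to the remaining time.

Let $\rho$ be the point of $[\min_im_i,\max_im_i]$ closest to $\mu(Tm)/T$, where $m=(m_1,\dots,m_N)$. Thus $\rho$ is the per-step water level for the mean demands, clipped to the range of the means. Besides $\rho\ge\min_im_i$, it satisfies $\rho\ge\min\{B/(NT),\max_im_i\}$.

Let $\cT$ be the set of powers of two $1,2,4,\dots$ that are smaller than $T$. For $s\in\cT$, \emph{epoch $s$} consists of the steps $t_s<t\le T-s$, where $t_s=(T-2s)^+$. The epochs partition the steps $1,\dots,T-1$. The forecast, margin and cap of epoch $s$ are
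\begin{equation}\label{eq:cap}
Y^s=\sum_{t\le t_s}X^t+(T-t_s)m,\qquad b_s=\frac{\rho s}{8},\qquad L_s=\mu(Y^s)-b_s .
\end{equation}
The policy is given in Algorithm~\ref{alg:cwf}. It computes $\lceil\log_2T\rceil+1$ water levels and uses neither the variances nor a confidence parameter.

\begin{algorithm}[h]
\caption{Capped Water-Filling (CWF)}\label{alg:cwf}
\begin{algorithmic}[1]
\STATE Input: budget $B$, horizon $T$, mean demands $m$
\FOR{$t=1,\dots,T$}
\STATE Observe $X^t$. Set $L=L_s$ if $t$ lies in epoch $s$, and $L=\mu(S)$ if $t=T$.
\STATE $A_i^t\leftarrow\min\{X_i^t,(L-a_i^{t-1})^+\}$ for every $i$.
\STATE If $\sum_iA_i^t$ exceeds the remaining budget, scale $A^t$ down so that it uses exactly that budget.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
A change of algorithm is needed. With the tuning prescribed for \eqref{eq:old}, SAFFE-D forecasts each future demand as $(m_i-\sigma\sqrt{(T-t)/\xi})^+$. For fixed $m$, $\sigma>0$ and $\xi$, this is zero except in the last $O(1)$ steps, so until then requests are met in full while the budget lasts. Take two agents with means $1$ and $3$, and $B=2T$. By the law of large numbers, the first agent receives $T/2+o(T)$, whereas $H_1=T+o(T)$.
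\end{remark}

\section{On the Optimality of CWF}\label{sec:main}

Our main result holds for every budget and every demand distribution with finite variances.

\begin{theorem}[Gap between CWF and Hindsight]\label{thm:upper}
CWF satisfies
\[
\gap\le\min\Big\{22\sqrt{VT},\ \frac{72V}{\rho}\Big\}.
\]
Moreover, for $\xi\in(0,1)$, with probability at least $1-\xi$ we have $\Delta\le\min\{22\sqrt{VT/\xi},\,72V/(\rho\xi)\}$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper} contains the full argument. We bound $\Delta$ on every sample path by the amounts by which the forecast errors exceed their margins. Spitzer's identity and Kingman's inequality show that these excesses have expected sum $O(V/\rho)$, however many epochs there are.
\end{proof}

For independent agents with a common $\sigma$, the first high-probability bound improves the worst-case bound in \eqref{eq:old} by a factor of order $T\sqrt N$. The second does not depend on $T$. Appendix~\ref{app:weights} gives the same guarantees for arbitrary NSW weights, with $\rho=\min_im_i$, when the demand distributions are known.

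Since $\rho\ge\min_im_i$, the next theorem shows that the bound on $\gap$ is optimal in all parameters simultaneously.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are absolute constants $c,T_0>0$ such that the following hold for all $N\ge2$, $T\ge T_0$ and $\sigma,r>0$, even for policies that know the demand distribution.
\begin{enumerate}
\item[(a)] There is an instance with independent agents, $m_i\ge r$ and $\sigma_i\le\sigma$, on which every policy has
\[
\gap\ge c\min\{\sigma\sqrt{NT},\,N\sigma^2/r\}.
\]
\item[(b)] If $r\le c\sigma\sqrt{NT}$, the agents in (a) can be taken identically distributed. There is also an instance with i.i.d.\ agents and $\sigma_i\le\sigma$ on which every policy has $\Pr(\Delta\ge c\sigma\sqrt{NT})\ge c$.
\item[(c)] If dependent agents are allowed, (a) holds with the bound $c\min\{N\sigma\sqrt T,\,N^2\sigma^2/r\}$.
\end{enumerate}
\end{theorem}

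\begin{proof}
See Appendix~\ref{app:lower}. We arrange that a single agent is rationed, so that its hindsight total absorbs the fluctuations of all the others. Near the end of the horizon, these fluctuations can exceed its own remaining demand.
\end{proof}

Fix $T\ge T_0$ and $\xi<c$ in part (b), and let $N$ grow. This shows that no policy satisfies the balanced bound in \eqref{eq:old} if one assumes only equal means and variances. Balance does help when demands are bounded, and the optimal rate is then different.

\begin{theorem}[Balanced and bounded demands]\label{thm:bal}
Suppose the agents are independent, with demands in $[0,1]$, common mean $\bar m$ and common variance $\sigma^2>0$.
\begin{enumerate}
\item[(a)] There is a constant $C=C(\bar m,\sigma)$ such that, for every budget, CWF satisfies
\[
\gap\le C\min\{\sqrt N,T^{1/4}\}(\log N)^{3/2},
\]
and $\Delta\le C\xi^{-2}\log^2N$ with probability at least $1-\xi$.
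\item[(b)] There are absolute constants $c,C_0>0$ with the following property. For Bernoulli$(1/2)$ demands, $N\ge256$ and $T\ge C_0\log N$, there is a budget for which every policy has
\[
\gap\ge c\min\{\sqrt N,T^{1/4}\}(\log N)^{-3/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bal}. Up to logarithms, an irreversible mistake in epoch $s$ costs $O(s)$ and has probability $O(s^{-1/2})$. Such mistakes become negligible once $s$ exceeds $\min\{N,\sqrt T\}$. The lower bound shows that they cannot be avoided at that scale.
\end{proof}

\section{Related Work}

Sequential rationing of a fixed stock has been studied under fill-rate objectives \cite{lien,manshadi}, and through the trade-off between envy and waste \cite{sinclair20,sinclair23}, recently also with replenishments \cite{onyeze}. In these models an individual is served once, so an early error cannot be repaired. When items arrive online and agents have linear utilities, bounded or nearly bounded welfare regret is attainable \cite{balseiro,yang}. Those results concern the value of the objective, which is a weaker measure than $\Delta$. For example, the utilities $(T+\sqrt T,T-\sqrt T)$ and $(T,T)$ have geometric means within $O(1)$ of each other.

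The closest work is \cite{saffe}, from which we take the model, the benchmark and the use of water-filling on forecast totals. A cap below the estimated fair level is akin to the lower guardrail of Sinclair et al.\ \cite{sinclair23}, whose lower bounds also use anti-concentration of future demand. Re-solving on a schedule that accelerates towards the deadline comes from revenue management \cite{jasin,bumpensanti} and is also used in \cite{balseiro,ma}. The principle of keeping a hindsight optimum reachable underlies the bounded-regret results of \cite{arlotto,vera}, and our Lemma~\ref{lem:safe} is in that spirit. The bounded-regret results in \cite{jasin,bumpensanti,balseiro,arlotto,vera} are for finitely many arrival types. Here we control each agent's total under second moments alone and determine the dependence on $N$.

\section{Conclusions}

With repeated stationary demands, a supplier who knows only the means can stay within a horizon-independent expected distance of the hindsight NSW allocation. The minimax gap is of order $\min\{\sqrt{VT},V/\rho\}$. For balanced and bounded demands our bounds differ by a power of $\log N$, and closing that gap remains open. Time-varying demands and multiple resources are not covered by our results.

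\appendix

\section{Detailed Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound $\Delta$ on each sample path, then estimate the forecast errors, and finally combine the two.

\begin{lemma}[Pathwise bound]\label{lem:path}
Under CWF,
\[
\Delta\le\max_{s\in\cT}\big(F_S(L_s)-B\big)^++\max_{i,\,s\in\cT}\big(H_i-L_s-R_i^s\big)^+.
\]
\end{lemma}

\begin{proof}
Call the first maximum $O$, and let $\bar L=\max\{\mu,\max_sL_s\}$. Both $a_i^T$ and $H_i$ are at most $\min\{S_i,\bar L\}$. Hence
\[
\sum_i(a_i^T-H_i)^+\le F_S(\bar L)-F_S(\mu)\le O.
\]
For the last step, the difference is zero if $S([N])\le B$, and $F_S(\mu)=B$ otherwise.

It remains to bound $H_i-a_i^T$. If scaling ever occurs, then $\sum_ia_i^T=B\ge\sum_iH_i$, and so $\sum_i(H_i-a_i^T)^+\le\sum_i(a_i^T-H_i)^+\le O$.

Suppose scaling never occurs. An agent that is always served in full has $a_i^T=S_i\ge H_i$. For any other agent, let $t$ be the last step at which it is not served in full. Then $a_i^t$ is at least the cap of step $t$. If $t=T$, this gives $a_i^T\ge\mu\ge H_i$. If $t$ lies in epoch $s$, then $a_i^T\ge L_s+R_i^s$, because all later requests are met.
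\end{proof}

We use two classical facts. Let $W_n$ be a random walk with $W_0=0$ and i.i.d.\ centered increments of variance $v$, and let $\gamma>0$. Spitzer's identity \cite{spitzer} and Kingman's inequality \cite{kingman} state, respectively, that
\begin{equation}\label{eq:kingman}
\sum_{n\ge1}\frac{\E(W_n-\gamma n)^+}{n}=\E\sup_{n\ge0}(W_n-\gamma n)\le\frac{v}{2\gamma}.
\end{equation}

\begin{lemma}[Dyadic sum]\label{lem:dyadic}
For such a walk, $\sum_{s\in\cT}\E(W_{2s}-\gamma s)^+\le2v/\gamma$.
\end{lemma}

\begin{proof}
The mean of $n+1$ increments is the average of its leave-one-out means. By convexity, $f(n)=\E(W_n/n-\gamma/2)^+$ is therefore nonincreasing. Thus
\[
\E(W_{2s}-\gamma s)^+=2sf(2s)\le2\sum_{s<n\le2s}f(n).
\]
Sum over $s$ and apply \eqref{eq:kingman} with $\gamma/2$.
\end{proof}

Let $\mathcal F_t$ be the history of demands through step $t$. The forecast error $Z^s=S-Y^s$ is independent of $\mathcal F_{t_s}$ and is a sum of at most $2s$ centered demand vectors.

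\begin{lemma}[Forecast errors]\label{lem:err}
For each $s\in\cT$, let $M_s=\sum_ig_{s,i}(Z_i^s)$. Assume that the functions $g_{s,i}$ are determined by $\mathcal F_{t_s}$, are nondecreasing and $1$-Lipschitz, and satisfy $\E[g_{s,i}(Z_i^s)\mid\mathcal F_{t_s}]=0$. Then, for either sign,
\begin{equation}\label{eq:M}
\sum_{s\in\cT}\E(\pm M_s-b_s)^+\le\frac{16V}{\rho},\qquad \|M_s\|_2\le\sqrt{2Vs}.
\end{equation}
In particular, this holds for $M_s=Z^s(U_s)$ whenever the set $U_s$ is determined by $\mathcal F_{t_s}$. Furthermore, for every constant $d>\sqrt{Vs}$,
\begin{equation}\label{eq:Q}
\sum_{s\in\cT}\E Q_{b_s}(Z^s)\le\frac{32V}{\rho},\qquad \|Q_d(Z^s)\|_2\le\tfrac32\sqrt{Vs}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{t_s}$, and write $g=g_{s,i}$ and $Z=Z_i^s$. A convex Lipschitz function $\phi$ with right derivative $\phi'$ satisfies
\[
\phi(Z)\ge\phi(g(Z))+\phi'(g(Z))\,(Z-g(Z)).
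\]
Both factors of the last term are nondecreasing in $Z$, and the second has mean zero. By Chebyshev's association inequality their product has nonnegative mean. Hence $\E\phi(g(Z))\le\E\phi(Z)$. By Jensen's inequality, the right side can only grow if we add independent centered terms to $Z$ until it has exactly $2s$ of them.

For independent agents, apply this comparison to one coordinate at a time. It gives $\E(\pm M_s-b_s)^+\le\E(\pm W_{2s}-b_s)^+$, where $W$ has increments distributed as $\sum_i(X_i^1-m_i)$. Lemma~\ref{lem:dyadic} with $\gamma=\rho/8$ yields $16V/\rho$. For dependent agents, use
\[
(\pm M_s-b_s)^+\le\sum_i\big(\pm g_{s,i}(Z_i^s)-b_s\sigma_i/\sqrt V\big)^+.
\]
By the comparison and Lemma~\ref{lem:dyadic}, agent $i$ contributes at most $16\sigma_i\sqrt V/\rho$ over all epochs. The total is again $16V/\rho$.

The first bound in \eqref{eq:Q} follows by applying Lemma~\ref{lem:dyadic} to each agent and each sign, since $\sum_i\sigma_i^2\le V$.

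A $1$-Lipschitz function of $Z_i^s$ has variance at most $2s\sigma_i^2$. Under either definition of $V$, a sum over $i$ of such functions has variance at most $2Vs$. This gives the second bound in \eqref{eq:M}, and also $\operatorname{Var}Q_d(Z^s)\le2Vs$. Finally, the inequality
\begin{equation}\label{eq:quad}
(x-d)^+\le x^2/(4d)\qquad(d>0)
\end{equation}
gives $\E Q_d(Z^s)\le\sqrt{Vs}/2$. Hence $\E Q_d(Z^s)^2\le9Vs/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:path}, \eqref{eq:staba} and $F_S\le G_S$, we have $\Delta\le\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=\sum_{s\in\cT}\big(Z^s(U(Y^s))-b_s\big)^+,\\
\Delta_2&=\sum_{s\in\cT}(\mu-L_s-3b_s)^+,\\
\Delta_3&=\max_{i,\,s\in\cT}(3b_s-R_i^s+H_i-\mu)^+.
\end{align*}

\emph{The horizon-free bound.}
Lemma~\ref{lem:err} gives $\E\Delta_1\le16V/\rho$. By \eqref{eq:stabb} with $b=b_s$,
\[
(\mu-L_s-3b_s)^+\le Q_{b_s}(Z^s)+\big(-Z^s(U_{b_s}(Y^s))-b_s\big)^+,
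\]
so $\E\Delta_2\le48V/\rho$.

For $\Delta_3$, first consider an agent with $m_i\ge\rho/2$. Since $H_i\le\mu$, all its terms are at most
\begin{equation}\label{eq:heavy}
\max_{0\le n\le T}\big(m_in-R_i^n-\rho n/8\big).
\end{equation}
By \eqref{eq:kingman}, this has mean at most $4\sigma_i^2/\rho$.

Now consider an agent with $m_i<\rho/2$. In this case $\rho>\min_jm_j$, so the definition of $\rho$ gives $\mu(Tm)\ge\rho T$. Write $Z=S-Tm$ and $U=U(Tm)$. Inequality \eqref{eq:staba} with $y=Tm$ and $b=Z(U)^+$ shows that $\mu\ge\rho T-Z(U)^+$. Also $H_i\le\rho T/2+Z_i$ and $3b_s\le3\rho T/8$. All terms of this agent are therefore at most
\begin{equation}\label{eq:light}
(Z_i-\rho T/16)^++(Z(U)-\rho T/16)^+.
\end{equation}
By \eqref{eq:quad}, the two summands have means at most $4\sigma_i^2/\rho$ and $4V/\rho$. The second is common to all such agents. Summing the agent-specific bounds and adding the common one gives $\E\Delta_3\le8V/\rho$. Altogether, $\E\Delta\le72V/\rho$.

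\emph{The square-root bound.}
Apply \eqref{eq:stabb} with $d=b_s+\sqrt{Vs}$ in place of $b$:
\[
(\mu-L_s-3b_s)^+\le\sqrt{Vs}+Q_d(Z^s)+|Z^s(U_d(Y^s))|.
\]
Lemma~\ref{lem:err} and $\sum_{s\in\cT}\sqrt s\le(2+\sqrt2)\sqrt T$ give
\[
\|\Delta_1+\Delta_2\|_2\le\big(\tfrac52+2\sqrt2\big)(2+\sqrt2)\sqrt{VT}\le19\sqrt{VT}.
\]
By \eqref{eq:heavy} and \eqref{eq:light}, $\Delta_3\le\max_i\max_{n\le T}|R_i^n-m_in|+|Z(U)|$. Doob's inequality bounds the second moment of the double maximum by $4T\sum_i\sigma_i^2$, so $\|\Delta_3\|_2\le3\sqrt{VT}$. Hence $\E\Delta\le\|\Delta\|_2\le22\sqrt{VT}$.

For the last claim, apply Markov's inequality to $\Delta^2$ or to $\Delta$, whichever gives the smaller threshold.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $1\le s<T$. Let $X'$ agree with $X$ in the first $T-s$ steps and be resampled independently in the last $s$ steps. Primes denote quantities computed from $X'$. The random variable
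\[
\Psi=\max_i\big(|H_i-H_i'|-\max\{R_i^s,R_i'^{\,s}\}\big)
\]
does not depend on the policy.

\begin{lemma}[Two continuations]\label{lem:two}
Every policy satisfies $\Pr(\Delta\ge x)\ge\frac12\Pr(\Psi\ge2x)$ for all $x$.
\end{lemma}

\begin{proof}
Run the policy on both sequences with the same internal randomness. The runs agree through step $T-s$, so agent $i$'s two final totals differ by at most $\max\{R_i^s,R_i'^{\,s}\}$. Thus $\Delta+\Delta'\ge\Psi$, and $\Delta$ and $\Delta'$ have the same law.
\end{proof}

We use the Paley--Zygmund inequality: $\Pr(J^2>\alpha\E J^2)\ge(1-\alpha)^2(\E J^2)^2/\E J^4$ for $0<\alpha<1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon=10^{-4}$ and $T_0=2/\epsilon$. Replacing $r$ by $\max\{r,\sigma\sqrt{N/T}\}$, we may assume $r\ge\sigma\sqrt{N/T}$. We must then prove a bound of order $N\sigma^2/r$. For (b) we assume $r\le\epsilon\sigma\sqrt{NT}/2$. This condition survives the replacement because $T\ge T_0$.

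\emph{The instances.} Put
\[
\eta=\epsilon\sigma,\quad \beta=24r+\frac{\eta^2}{r},\quad p=\frac{\eta^2}{\beta^2},\quad \nu=\beta^2p(1-p),\quad m_0=r+\beta p.
\]
Then $p\le1/2$, $\eta^2/2\le\nu\le\eta^2$ and $m_0\le2r$. Let $\chi_i^t$ be independent Bernoulli$(p)$ variables, and set
\[
X_i^t=r+\beta\chi_i^t+g_i^t,\qquad B=NTm_0+\Gamma/2,
\]
where $\Gamma$ and $g$ are as follows.
\begin{itemize}
\item For (a), $\Gamma=rT$, $g_1^t=r$, and $g_i^t=0$ for $i\ge2$.
\item For (b), $\Gamma=\sigma\sqrt{NT}/2$. The $g_i^t$ are i.i.d.\ and independent of $\chi$. Each equals $\Gamma$ with probability $1/(NT)$ and $0$ otherwise.
\end{itemize}
In both cases $m_i\ge r$, $\sigma_i\le\sigma$ and $\Gamma\ge\max\{r/\epsilon,\,\sigma\sqrt{NT}/2\}$.

\emph{The time scale.}
Let $\omega(n)=\max\{\beta,\sqrt{(N-1)n\nu}\}$. Let $s$ be the largest integer with $\omega(s)\ge24rs$, and write $\omega=\omega(s)$. Since $\beta\ge24r$, we have $s\ge1$. Considering the two terms of the maximum gives $s\le1+N\eta^2/r^2\le1+\epsilon^2T\le T/2$. By maximality, $\omega\le\omega(s+1)<24r(s+1)$. Thus
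\begin{equation}\label{eq:omega}
24rs\le\omega\le48rs,\qquad \omega\le24r+\eta^2/r+\eta\sqrt{NT}\le28\epsilon\Gamma.
\end{equation}
Put $v=(N-1)sp(1-p)$ and $\theta=\min\{v,1\}$. Then $\omega=\beta\max\{1,\sqrt v\}$ and $\theta\omega^2=(N-1)s\nu$.

\emph{A single rationed agent.}
In case (b), the two sequences involve $N(T+s)$ distinct variables $g$. The probability that exactly one is nonzero, and that it occurs by step $T-s$, is at least $\frac12(1-\frac1{NT})^{2NT}\ge\frac1{32}$. Condition on any such outcome, and call the affected agent~$1$.

In both cases, and in both sequences, we now have
\[
S_i=Tm_0+W_i+\Gamma\mathbf 1\{i=1\},\qquad W_i=\beta\sum_t(\chi_i^t-p).
\]
Let $W=\sum_{i\ge2}W_i$. If $|W|$ and all $|W_i|$ are at most $\Gamma/4$, then $B-\sum_{i\ge2}S_i$ lies between $\max_{i\ge2}S_i$ and $S_1$. It is therefore the water level, and
\begin{equation}\label{eq:H1}
H_1=Tm_0+\Gamma/2-W.
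\end{equation}

Split each of $W,W_1,\dots,W_N$ into its part from the first $T-s$ steps and its part from the last $s$ steps. By Chebyshev's inequality and a union bound, some early part exceeds $\Gamma/8$ in absolute value with probability at most $128NT\nu/\Gamma^2\le512\epsilon^2\le1/2$. Some late part, in either sequence, does so with probability at most
\[
256Ns\nu/\Gamma^2\le512\,\theta\omega^2/\Gamma^2\le512(28\epsilon)^2\theta\le\theta/56.
\]

\emph{Anti-concentration.}
The integer $J=(W-W')/\beta$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. It satisfies $\E J^2=2v$ and $\E J^4\le2v+12v^2$. By Paley--Zygmund,
\[
\Pr(|W-W'|\ge\omega)\ge\Pr(J^2>v)\ge\frac{v}{2+12v}\ge\frac{\theta}{14}.
\]
Since $\E R_1^s\le3rs$, the event $R_1^s+R_1'^{\,s}\le12rs\le\omega/2$ has probability at least $1/2$. It is independent of $J$, and the late variables are independent of the early ones. Using \eqref{eq:H1} in both sequences, we get
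\[
\Pr(\Psi\ge\omega/2)\ge\frac1{32}\cdot\frac12\Big(\frac\theta{28}-\frac\theta{56}\Big).
\]
Lemma~\ref{lem:two} now gives $\Pr(\Delta\ge\omega/4)\ge c_1\theta$ for an absolute $c_1>0$. By \eqref{eq:omega},
\[
\theta\omega=\frac{(N-1)s\nu}{\omega}\ge\frac{(N-1)\nu}{48r}\ge\frac{\epsilon^2}{192}\cdot\frac{N\sigma^2}{r}.
\]
As $\E\Delta\ge c_1\theta\omega/4$, this proves (a) and the first claim of (b).

For the second claim of (b), take $r=\sigma\sqrt{N/T}$. Then $\omega\ge\theta\omega\ge\epsilon^2\sigma\sqrt{NT}/192$, while $\omega\le14\epsilon\sigma\sqrt{NT}$ by \eqref{eq:omega}. Hence $\omega$ is of order $\sigma\sqrt{NT}$, and $\theta$ is bounded below by an absolute constant.

\emph{Dependent agents.}
Take the parameters of the two-agent instance for (a), with $(N-1)\sigma$ in place of $\sigma$. Let agent $1$ demand the constant $m_0+r$. Let every other agent demand $r+\beta\chi^t/(N-1)$, with one common Bernoulli$(p)$ variable $\chi^t$. Set $B=\sum_{i\ge2}\E S_i+Tm_0+\Gamma/2$.

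All standard deviations are at most $\sigma$, and $W=\sum_{i\ge2}(S_i-\E S_i)$ has the same law as in the two-agent instance. If $|W|\le\Gamma/4$, then $S_i\le Tm_0+\Gamma/4$ for $i\ge2$, so \eqref{eq:H1} still holds. Also $R_1^s\le3rs$. The argument above gives a bound of order $\min\{(N-1)\sigma\sqrt T,(N-1)^2\sigma^2/r\}$, which proves (c).
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:bal}}\label{app:bal}

\subsection{Upper Bound}

Here $\rho=\bar m$. Call epoch $s$ \emph{safe} if
\[
\min\{S_i-R_i^s,\,L_s\}\le H_i\le L_s+R_i^s\qquad\text{for all }i.
\]

\begin{lemma}[Safe epochs]\label{lem:safe}
If all epochs are safe, then $\Delta\le1$. Otherwise $\Delta\le2s$, where $s$ is the largest unsafe epoch.
\end{lemma}

\begin{proof}
Let $n$ be a power of two such that all epochs $s\ge n$ are safe. We show that $\Delta\le n$. This is trivial if $n\ge T$. Otherwise, we prove by induction on $t\le T-n$ that
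\[
H_i-R_i^{T-t}\le a_i^t\le H_i\qquad\text{for all }i.
\]
This holds at $t=0$. Let step $t$ lie in epoch $s\ge n$. Before any scaling, agent $i$'s new total is either unchanged or at most $\min\{S_i-R_i^s,L_s\}\le H_i$. These totals fit in the budget, so no scaling occurs. If the agent is served in full, the lower bound is preserved. If not, then $a_i^t\ge L_s\ge H_i-R_i^s\ge H_i-R_i^{T-t}$.

It follows that both $H_i$ and $a_i^T$ lie in $[a_i^{T-n},a_i^{T-n}+R_i^n]$, an interval of length at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}(a)]
Constants $C$ depend only on $\bar m$ and $\sigma$, and may change from line to line. Fix an epoch $s$, abbreviate $Y=Y^s$, $Z=Z^s$ and $b=\bar ms/8$, and put
\[
\ell=\log(2Ns),\qquad h=2\sqrt{T\ell},\qquad \zeta=2\sqrt{Ns\ell},\qquad D=S([N])-B.
\]
By Hoeffding's inequality, the following hold simultaneously with probability at least $1-s^{-2}$:
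\begin{gather*}
|S_i-\bar mT|,\ |Y_i-\bar mT|\le h\quad\text{and}\quad|Z_i|,\ |R_i^s-\bar ms|\le2\sqrt{s\ell}\quad\text{for all }i,\\
|Z([N])|,\ |Z(U(Y))|,\ |Z(U_b(Y))|\le\zeta.
\end{gather*}
Indeed, each of these $4N+3$ inequalities fails with probability at most $2e^{-4\ell}$; for the last line we condition on $\mathcal F_{t_s}$.

Call the epoch \emph{long} if $b\ge2\sqrt{s\ell}$. Suppose it is long and the inequalities above hold. Then $Q_b(Z)=0$, $R_i^s\ge7b$ and $\zeta/b\le N$. We claim that the epoch is safe in each of the following cases.

\emph{Case 1: $\min\{k(Y),k(S)\}\ge\zeta/b$.}
Lemma~\ref{lem:stab} gives $L_s\le\mu\le L_s+3b$, which implies safety. This case includes $b\ge\zeta$.

\emph{Case 2: $b\ge h$.}
If $B/N\le\bar mT-h$, then $\mu=\mu(Y)=B/N$, so $\mu=L_s+b$ and the epoch is safe. Otherwise both levels exceed $\bar mT-h$. Then $H_i\ge\bar mT-h\ge S_i-R_i^s$ and $L_s+R_i^s\ge\bar mT-h+6b\ge S_i$.

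\emph{Case 3: $D\le-\zeta$.}
Both $S([N])$ and $Y([N])$ are at most $B$. So $H_i=S_i$ and $\mu(Y)\ge Y_i\ge S_i-b$, which gives $L_s+R_i^s\ge S_i$.

\emph{Case 4: $D\ge\zeta+2h\zeta/b$.}
Let $y\in\{Y,S\}$. Either $k(y)=N\ge\zeta/b$, or $\mu(y)>\min_iy_i$ and
\[
2h\zeta/b\le y([N])-B=\sum_{i\in K(y)}(y_i-\mu(y))\le2h\,k(y).
\]
So Case 1 applies.

Outside these cases we have $b<\min\{\zeta,h\}$ and $|D|\le3h\zeta/b\le C\ell\sqrt{NT/s}$. The variable $S([N])$ is a sum of $NT$ independent variables in $[0,1]$, each with variance $\sigma^2$. The Berry--Esseen theorem therefore gives $\Pr(|D|\le u)\le C(u+1)/\sqrt{NT}$ for all $u\ge0$ and all $B$.

Write $\Lambda=\log N$. The inequality $b<\zeta$ implies $s\le CN\log(2Ns)$, and hence $\ell\le C\Lambda$. Thus every long epoch satisfies
\begin{equation}\label{eq:unsafe}
\Pr(\text{epoch $s$ is unsafe})\le s^{-2}+\frac{C\Lambda}{\sqrt s}\,\mathbf 1\{s\le s^*\},\qquad s^*=C\min\{N\Lambda,\sqrt{T\Lambda}\}.
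\end{equation}
An epoch that is not long has $s\le C\log(2Ns)$, and hence $s\le C\Lambda$. By Lemma~\ref{lem:safe} and summation over powers of two,
\[
\E\Delta\le C\Lambda+\sum_{s\text{ long}}2s\Pr(\text{epoch $s$ is unsafe})\le C\Lambda\big(1+\sqrt{s^*}\big).
\]
This proves the first claim. For $x\ge C\Lambda$, summing \eqref{eq:unsafe} over $s>x/2$ gives $\Pr(\Delta>x)\le C\Lambda/\sqrt x$, which proves the second.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:bal}(b)]
Here $c$ denotes positive absolute constants. Put
\[
\Lambda=\log N,\quad h=\Big\lfloor\frac{\sqrt{T/\Lambda}}{32}\Big\rfloor,\quad s=\Big\lfloor\frac{\min\{N,h\}}{256}\Big\rfloor,\quad n=T-s,\quad \kappa=\frac{\sqrt{Ns}}4 .
\]
With $C_0=2^{26}$ we have $s\ge1$, $n\ge T/2$ and $\min\{\kappa,h/4\}\ge4s$. Let $P_i$ be agent $i$'s demand in the first $n$ steps.

\emph{One agent has a clear lead.}
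Let $\mathcal E$ be the event that some $P_i$ exceeds all the others by at least $h$ and that $|P([N])-Nn/2|\le2\sqrt{NT}$. We show that $\Pr(\mathcal E)\ge1/4$. By Hoeffding's and Chebyshev's inequalities, the set of outcomes with
\[
\max_iP_i\le n/2+\sqrt{n\Lambda},\qquad|P([N])-Nn/2|\le\sqrt{NT}
\]
has probability at least $1-1/N-1/4\ge1/2$. Adding $h$ to the first maximal coordinate maps this set injectively into $\mathcal E$, because that coordinate becomes the unique maximum. Each unit increase, from $y$ to $y+1\le n/2+2\sqrt{n\Lambda}$, multiplies the binomial probability by
\[
\frac{n-y}{y+1}\ge1-8\sqrt{\Lambda/n}.
\]
As $8h\sqrt{\Lambda/n}\le1/2$, the $h$ increases lose at most a factor of $2$. Hence $\Pr(\mathcal E)\ge1/4$.

\emph{The leader's unmet demand.}
On $\mathcal E$, let $i$ be the leader, $u=S_i-H_i$ and $D=S([N])-B$. We have $S_i\ge S_j+h/2$ for $j\ne i$, and the total unmet demand in hindsight is $D^+$. If $u<h/2$, then $\mu\ge H_i>S_j$ for all $j\ne i$, so $u=D^+$. In every case,
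\begin{equation}\label{eq:unmet}
\min\{D^+,h/2\}\le u\le D^+.
\end{equation}

Write $D=\widehat D+W$, where $\widehat D=P([N])+Ns/2-B$ and $W$ is the centered total demand of the last $s$ steps. The variable $W$ is symmetric, with $\E W^2=4\kappa^2$ and $\E W^4\le3(\E W^2)^2$. By Paley--Zygmund, each of $W\ge\kappa$ and $W\le-\kappa$ has probability at least $3/32$.

Take the two continuations of Lemma~\ref{lem:two}, and suppose that
\begin{equation}\label{eq:event}
\mathcal E\text{ holds},\qquad 0\le\widehat D\le\max\{\kappa,h/4\},\qquad W\ge\kappa,\qquad W'\le-\kappa.
\end{equation}
If $\widehat D\le\kappa$, then \eqref{eq:unmet} gives $u'=0$ and $u\ge4s$. If $\widehat D\le h/4$, it gives $u'\le\widehat D$ and $u\ge\widehat D+4s$. Since $|S_i-S_i'|\le s$, in both cases $|H_i-H_i'|\ge3s$, and so $\Psi\ge2s$.

\emph{Choice of the budget.}
Draw $B$ uniformly from $[NT/2-3\sqrt{NT},\,NT/2+3\sqrt{NT}]$. Given any outcome in $\mathcal E$, the condition on $\widehat D$ has probability $\max\{\kappa,h/4\}/(6\sqrt{NT})$. So there is a fixed budget, chosen without reference to the policy, for which \eqref{eq:event} has probability at least $c\max\{\kappa,h\}/\sqrt{NT}$. For this budget, Lemma~\ref{lem:two} gives
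\[
\E\Delta\ge c\,s\,\frac{\max\{\sqrt{Ns},h\}}{\sqrt{NT}}.
\]
If $h\ge N$, this is at least $cNh/\sqrt{NT}\ge c\sqrt{N/\Lambda}$. If $h<N$, it is at least $ch^{3/2}/\sqrt T\ge cT^{1/4}\Lambda^{-3/4}$.
\end{proof}

\section{Extension to Weighted Agents}\label{app:weights}

Suppose agent $i$ has NSW weight $w_i>0$, and let $F(x)=\sum_i\min\{S_i,w_ix\}$. The hindsight totals are $H_i=\min\{S_i,w_i\mu\}$, where $F(\mu)=B$ if $S([N])>B$, and $\mu=\infty$ otherwise. Assume that the supplier knows each agent's demand distribution.

Put $\rho=\min_im_i$, $b_s=\rho s/8$ and $\bar F_s(x)=\E[F(x)\mid\mathcal F_{t_s}]$. Let $L_s$ be the smallest $x\ge0$ with $\bar F_s(x)\ge B-b_s$, or $\infty$ if there is none. Run Algorithm~\ref{alg:cwf} with cap $w_iL_s$ for agent $i$ in epoch $s$, and with cap $w_i\mu$ at step $T$.

\begin{theorem}[Weighted agents]
For all weights, this policy satisfies the bounds of Theorem~\ref{thm:upper} with $\rho=\min_im_i$.
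\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:path}, with agent $i$'s caps multiplied by $w_i$, gives
\[
\Delta\le\max_s(F(L_s)-B)^++\max_{i,s}(H_i-w_iL_s-R_i^s)^+.
\]
The variable $M_s=F(L_s)-\bar F_s(L_s)$ has the form required by Lemma~\ref{lem:err}.

If $L_s=0$, then $F(L_s)=0$. If $L_s>0$, then $\bar F_s(L_s)\le B-b_s$ by continuity. In both cases, $(F(L_s)-B)^+\le(M_s-b_s)^+$.

If $H_i>w_iL_s$, then $L_s<\mu$. In particular $L_s$ is finite, so $\bar F_s(L_s)\ge B-b_s$, and
\[
H_i-w_iL_s\le\sum_j\big(H_j-\min\{S_j,w_jL_s\}\big)\le B-F(L_s)\le b_s-M_s.
\]
Combining these estimates and using $m_i\ge\rho$,
\[
\Delta\le\sum_{s\in\cT}(|M_s|-b_s)^++\max_i\max_{0\le n\le T}\big(m_in-R_i^n-3\rho n/4\big).
\]
By \eqref{eq:M} and \eqref{eq:kingman}, $\E\Delta\le33V/\rho$. By \eqref{eq:M} and Doob's inequality, $\|\Delta\|_2\le(\sqrt2(2+\sqrt2)+2)\sqrt{VT}\le7\sqrt{VT}$. Markov's inequality completes the proof.
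\end{proof}

\end{document}
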